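\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stm}[1]{\par\bigskip\noindent\underline{\sc #1}:\ }
\newcommand{\fin}{\hfill$\Box$\par\bigskip}

\begin{document}
\title{\Large\bf A Lower Bound on the Number of Inverse Characteristic Polynomials in Complex Random Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-point correlation function of a complex matrix model is generated by ratios of characteristic polynomials with $k$ factors in the denominator. We show that fewer factors do not suffice, however large the numerator, when the weight decays like $\exp[-|z|^\al]$ and the matrix size is $N>2k-2+\al$: another ensemble has exactly the same ratios and a different $k$-point function. More generally, we multiply arbitrary products of characteristic polynomials and their conjugates by an arbitrary bounded function of $r$ values of the characteristic polynomial. These averages determine the $k$-point function among all ensembles if and only if $k\le r$ or $N\le 2r+\al$. For fixed $k$ the lower bound survives the microscopic large-$N$ limit in the bulk, for confining polynomial potentials at strong non-hermiticity and for the Gaussian model also at weak non-hermiticity. In these models a positive fraction of all eigenvalues can be bound into $k$-tuples obeying an exact relation, without changing any ratio with fewer than $k$ denominators.
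\end{abstract}

\section{Introduction}

Characteristic polynomials serve as generating functions for the eigenvalue correlations of random matrices. Those in the numerator of an expectation value correspond to fermions, or quark flavours, and those in the denominator to bosons. With $k$ of each kind one obtains the $k$-point function by differentiation. The bosons are usually the harder part of such a computation, so it is natural to ask whether some of them can be traded for additional fermions.

For complex matrix models all fermionic averages are known. Akemann and Vernizzi \cite{AV} expressed any product of characteristic polynomials and their conjugates as a determinant. They remarked that products should in principle encode the whole spectrum, and proposed to include negative powers as a further route to the correlations. Ratios were then computed by Akemann and Pottier \cite{AP} and by Berg\`ere \cite{Be}; for hermitian matrices see \cite{FS,BS}. More recent work treats non-integer powers at one or several points \cite{WW,DS,BDHK}, and powers growing with the matrix size \cite{LW}. All these papers evaluate averages in a given ensemble.

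Here we ask what such averages can determine. Call a point a \emph{source} if the characteristic polynomial at that point enters in a non-polynomial way, for instance through an inverse, a non-integer power or a logarithm. Polynomial factors are allowed in unlimited number. For weights decaying like $\exp[-|z|^\al]$ we find the exact number of sources needed for the $k$-point function, for every $k$ and every matrix size $N$. For the Gaussian models it is
\begin{equation}
\min\bigl(k,\ \lceil N/2\rceil-1\bigr).
\label{count}
\end{equation}
For $N>2k$, therefore, no number of fermions can replace even one of the $k$ bosons. The missing information does not become small at large $N$. For example, there is an ensemble which has the spectral density of the Ginibre ensemble and all its ratios with one denominator, but in which, with probability $1-O(1/N)$, a positive fraction of the eigenvalues form pairs at exactly the same microscopic distance.

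Several earlier results are related. It has long been debated whether integer numbers of replicas fix the replica limit \cite{VZ,Ka}, and the exact treatments \cite{Ka,SV} use integrability as an additional input. Without any source our question is a classical moment problem, and the obstruction is of the kind found by Berg for the cube of a Gaussian variable \cite{Berg}. For unitary matrices, Rodgers and Vallabhaneni \cite{RV} studied Tao's alternative circular ensemble. Its products of characteristic polynomials agree with those of the circular unitary ensemble up to an $N$-dependent order, while its ratios differ. We know of no earlier lower bound that allows sources, and this is the case that concerns us.

Our starting point is that $r$ sources see the Fourier transform of the law of the coefficients, with all its derivatives, on the $r$-th secant variety of the curve $(1,x,x^2,\ldots)$. The argument that follows is related to sharp forms of the Cram\'er--Wold theorem \cite{BMR,CFR}. It also borrows from limited-data tomography the principle that singularities in unobserved directions are invisible \cite{Qu}. To pass to large $N$ we modify a macroscopic number of small groups of eigenvalues simultaneously, and control the result by the formula of \cite{AV}.

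Section \ref{main} contains the definitions and the theorem at finite $N$. In Section \ref{appl} we apply it to ratios and prove the corresponding bound for gap probabilities. Section \ref{expl} gives an explicit example with a bounded density. The microscopic limit is treated in Section \ref{large}, and Section \ref{concl} describes what remains open.

\section{Characteristic polynomials with sources}\label{main}

We write the characteristic polynomial of a complex $N\times N$ matrix $J$ as
\begin{equation}
p(x)=\det[x-J]=\prod_{i=1}^N(x-z_i)=x^N+\sum_{l=0}^{N-1}b_lx^l ,
\end{equation}
and denote by $dp$ the Lebesgue measure on the coefficients $b\in\C^N$. An \emph{ensemble} is any probability law $\QQ$ of $p$ with all moments finite. It can always be realized by unitarily invariant matrices, by conjugating a triangular matrix with a Haar unitary. Its $k$-point function is the measure
\begin{equation}
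R_k^{\QQ}=\Bigl\langle\ \sum_{i_1,\ldots,i_k\ {\rm distinct}}\delta_{(z_{i_1},\ldots,z_{i_k})}\Bigr\rangle_{\QQ},
\end{equation}
which we identify with its density when it has one.

The complex matrix model with weight $w>0$ is the ensemble $\PP$ with eigenvalue density
\begin{equation}
\frac1{\cZ_N}\,|\Delta_N(z)|^2\prod_{i=1}^Nw(z_i),\qquad \Delta_N(z)=\prod_{i>j}(z_i-z_j).
\label{model}
\end{equation}
The map from roots to coefficients is $N!$ to one and has real Jacobian $|\Delta_N|^2$. Hence
\begin{equation}
\PP(dp)=\frac{N!}{\cZ_N}\,W(p)\,dp,\qquad W(p)=\prod_{i=1}^Nw(z_i).
\label{coef}
\end{equation}

Let $\cA_r$ be the linear span of the observables with $r$ sources,
\begin{equation}
h\bigl(p(x_1),\ldots,p(x_r)\bigr)\ \prod_{i=1}^Kp(v_i)\ \prod_{j=1}^L\overline{p(u_j)} .
\label{obs}
\end{equation}
Here $h$ is any bounded Borel function, and $K,L\ge0$ and all the points are arbitrary. By Lagrange interpolation each $b_l$ is a linear combination of values of $p$. The two products may thus be replaced by any polynomial $F(b,\bar b)$. For two measures with all moments finite we write $\mu\sim_r\nu$ if they agree on $\cA_r$. A quantity is \emph{determined by $r$ sources} if it takes the same value in all ensembles $\QQ\sim_r\PP$.

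A smooth real hypersurface $\Gamma\subset\C^k$ is called \emph{admissible} if it contains a point $y$, with pairwise distinct coordinates in the open unit disc, at which a local defining function $f$ satisfies $\partial f/\partial z_j\neq0$ for every $j$. For $k\ge2$ an example is
\begin{equation}
\Gamma=\Bigl\{\ \sum_{i<j}|z_i-z_j|^2=1\Bigr\},\qquad y_j=k^{-1}e^{2\pi ij/k}.
\label{inertia}
\end{equation}
It is invariant under translations and rotations of the plane.

\stm{Theorem 1}
Let $r\ge0$ and $1\le k\le N$. Suppose that for some $\al,C>0$
\begin{equation}
C^{-1}e^{-C|z|^\al}\ \le\ w(z)\ \le\ Ce^{-|z|^\al/C},\qquad z\in\C .
\label{decay}
\end{equation}
Then the $k$-point function is determined by $r$ sources if and only if
\begin{equation}
k\le r\qquad\mbox{or}\qquad N\le 2r+\al .
\end{equation}
If $N\le2r+\al$, the whole ensemble is determined. If $N>2r+\al$, then for every admissible $\Gamma\subset\C^{r+1}$ there is an ensemble $\QQ\sim_r\PP$ with $R^{\QQ}_{r+1}(\Gamma)>0$.

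\bigskip
Three comments will clarify the statement. First, $\QQ$ is not required to have the form (\ref{model}). If that form is known in advance, a single pair of characteristic polynomials gives the kernel of the orthogonal polynomials \cite{AV}. The Theorem concerns the information carried by the averages themselves. Second, for hermitian models with exponential tails no source is needed to single out the ensemble among those with real spectrum. There the products span all symmetric polynomials in the eigenvalues, and the moment problem is determinate. Third, the determinants $\det[(x-J)(x-J)^\dagger+\eps^2]$ are not functions of the eigenvalues and do not belong to $\cA_r$.

We prepare the proof with two lemmas. They concern monic polynomials $q$ of a degree $m\ge 2r+1$, with roots $\zeta_i$. We split the coefficients into $b'=(b_0,\ldots,b_{2r})$ and the remaining ones, $b''$, which are absent if $m=2r+1$. Fourier transforms are taken with the kernel $e^{-i\xi\cdot b}$, where $\xi\cdot b=\re\sum_l\xi_lb_l$. Define the Hankel matrix $H(\xi)=(\xi_{i+j})_{0\le i,j\le r}$ and the closed cone
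\begin{equation}
\Sigma=\{\xi\in\C^{2r+1}:\ \det H(\xi)=0\}=-\Sigma .
\end{equation}
If $\xi_l=\sum_{j=1}^n\lambda_jx_j^l$, then $H(\xi)=V{\rm diag}(\lambda)V^T$ with a Vandermonde matrix $V$. Therefore
\begin{equation}
\det H(\xi)=\begin{cases}0&\mbox{if } n\le r,\\ \Delta_{r+1}(x)^2\prod_j\lambda_j&\mbox{if } n=r+1.\end{cases}
\label{hankel}
\end{equation}

\stm{Lemma 1}
Fix $b''$. Let $\sigma$ be a complex measure in $b'$ with all moments finite, such that $\hat\sigma$ vanishes in a neighbourhood of $\Sigma$. Then $\sigma\sim_r0$.

\stm{Proof}
For any polynomial $F$ the transform $\widehat{F\sigma}$ is a combination of derivatives of $\hat\sigma$, and so it vanishes on $\Sigma$. Push $F\sigma$ forward by the affine map $b'\mapsto(q(x_1),\ldots,q(x_r))$. Up to a phase, the Fourier transform of the image at $\lambda\in\C^r$ equals $\widehat{F\sigma}(\xi)$ with $\xi_l=\sum_j\lambda_jx_j^l$. By eq.~(\ref{hankel}) this is zero. Thus the image measure vanishes, which is the claim.\fin

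\stm{Lemma 2}
Let $\gamma>0$ and $m>2r+\gamma$, and let $\Gamma\subset\C^{r+1}$ be admissible. There are a finite positive measure $\omega\ne0$ and a real function $g$ on the monic polynomials of degree $m$ with the following properties.
\begin{itemize}
\item[(a)] The support of $\omega$ is compact and Lebesgue null. Each $q$ in it has simple roots in the open unit disc, and $r+1$ of them form a point of a fixed compact set $\Gamma_0\subset\Gamma$.
\item[(b)] The function $g$ vanishes for $b''$ outside a compact set. For every $M$ it satisfies the bound $|g(q)|\le C_M\exp[-M\sum_i|\zeta_i|^\gamma]$.
\item[(c)] For every continuous function $u(b'')$ we have $u\,\omega\sim_r u\,g\,dq$.
\end{itemize}

\stm{Proof}
Choose $\gamma/(m-2r)<\delta<\delta'<1$ and put $n=4r+2$. We first recall Ingham's construction \cite{In}. Let
\begin{equation}
\psi_0(t)=\prod_{j\ge1}\Bigl(\frac{\sin a_jt}{a_jt}\Bigr)^2,\qquad a_j=a_1j^{-1/\delta'},\qquad 2\sum_ja_j=\frac1n .
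\label{ingham}
\end{equation}
For $|\im t|\le1$ we have $|\sin(a_jt)/(a_jt)|\le e^{a_j}\min(1,1/|a_jt|)$. Counting the $j$ with $a_j|t|\ge e$ gives $|\psi_0(t)|\le Ce^{-c|t|^{\delta'}}$ in this strip. By Cauchy's formula every derivative obeys such a bound on the real line. Let $\psi(b')$ be the product of $\psi_0$ over the $n$ real coordinates of $b'$. Then $\psi$ is even and non-negative, $\psi(0)=1$, and $\hat\psi$ is supported in the unit ball. Each derivative of $\psi$ is $O(e^{-|b'|^\delta})$.

Next we define $\omega$. Complete $y_1,\ldots,y_{r+1}$ to $m$ distinct points of the open unit disc, and let $q_*$ have these roots. Near $q_*$ the roots are holomorphic functions of $q$, with $\partial\zeta_j/\partial b_l=-\zeta_j^l/q'(\zeta_j)$. At fixed $b''$ the function $S(q)=f(\zeta_1,\ldots,\zeta_{r+1})$ therefore has the differential $\eta\cdot db'$, where
\begin{equation}
\eta_l=\sum_{j=1}^{r+1}\lambda_j\zeta_j^l,\qquad\lambda_j=-\frac{2}{q'(\zeta_j)}\frac{\partial f}{\partial z_j}\neq0 .
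\label{normal}
\end{equation}
By eq.~(\ref{hankel}) we have $\eta(q)\notin\Sigma$ near $q_*$. Take a smooth cutoff $\rho\ge0$ with small support and $\rho(q_*)>0$, and set $\omega=\rho\,\delta(S)\,dq$. This gives (a). We can write $\omega=\int\omega_{b''}\,db''$, where $\omega_{b''}$ is $\rho/|\eta|$ times the area measure of the hypersurface $S(\,\cdot\,,b'')=0$.

Let $\Sigma_d$ be the set of points at distance less than $d$ from $\Sigma$, and define
\begin{equation}
g(b',b'')=\frac1{(2\pi)^n}\int_{\Sigma_2}d\xi\int\psi(b'-t)\,e^{i\xi\cdot(b'-t)}\,\omega_{b''}(dt).
\label{gdef}
\end{equation}
No unit vector of $\Sigma$ is a real multiple of $\eta(q)$ for $q\in{\rm supp}\,\rho$. By compactness, the differential of the phase $\xi\cdot t$ along the hypersurface has size at least $c|\xi|$ for all large $\xi\in\Sigma_2$. Repeated integration by parts on the hypersurface bounds the inner integral by
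\begin{equation}
C_M(1+|\xi|)^{-M}e^{-|b'|^\delta}
\label{nonstat}
\end{equation}
for every $M$. The bound is uniform in $b''$, because the hypersurface and its density depend smoothly on $b''$ in a compact set. Hence $|g|\le Ce^{-|b'|^\delta}$. The function $g$ is real since $\Sigma_2=-\Sigma_2$. For bounded $b''$ the standard bound on the roots of a polynomial reads
\begin{equation}
\max_i|\zeta_i|\le2\max_l|b_l|^{1/(m-l)}\le C\bigl(1+|b'|^{1/(m-2r)}\bigr).
\label{roots}
\end{equation}
As $\delta>\gamma/(m-2r)$, property (b) follows.

Finally, the bound (\ref{nonstat}) allows us to take the Fourier transform in $b'$ under the integral (\ref{gdef}). For $\xi'\in\Sigma_1$ the unit ball around $\xi'$ lies in $\Sigma_2$, so that
\begin{equation}
\hat g(\xi',b'')=\hat\omega_{b''}(\xi')\,\frac1{(2\pi)^n}\int_{\Sigma_2}\hat\psi(\xi'-\xi)\,d\xi=\hat\omega_{b''}(\xi').
\label{ghat}
\end{equation}
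We apply Lemma 1 to $\omega_{b''}-g\,db'$, multiply by $u(b'')$ and integrate over $b''$. This proves (c).\fin

\stm{Proof of Theorem 1}
We treat the three ranges of parameters in turn.

\emph{The case $k\le r$.} Let $\QQ\sim_r\PP$. The function
\begin{equation}
\prod_{j=1}^k\frac{p'(x_j)}{p(x_j)}=\prod_{j=1}^k\sum_{i=1}^N\frac1{x_j-z_i}
\label{resolv}
\end{equation}
is locally integrable in $x$, uniformly in the $z_i$. For almost every $x$ it is thus integrable under both ensembles, and almost surely no $p(x_j)$ vanishes. Multiplied by the indicator of $\min_j|p(x_j)|>\eps$ it belongs to $\cA_r$. Letting $\eps\to0$ shows that its two averages agree. Applying $\prod_j\pi^{-1}\partial/\partial\bar x_j$ gives the average of $\prod_j\sum_i\delta(x_j-z_i)$. This is $R_k$ plus terms made of lower correlation functions, and induction on $k$ gives $R_k^{\QQ}=R_k^{\PP}$.

\emph{The case $N\le2r+\al$.} Let $\QQ\sim_r\PP$, and let $\hat\sigma(\xi)$, $\xi\in\C^N$, be the Fourier transform of $\sigma=\QQ-\PP$ in all coefficients. If $\xi_l=\sum_{j=1}^r\lambda_jx_j^l$ for $0\le l<N$, then
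\[
e^{-i\xi\cdot b}=\exp\Bigl[-i\re\sum_{j}\lambda_j\bigl(p(x_j)-x_j^N\bigr)\Bigr]
\]
is an allowed function $h$. So $\hat\sigma$ and all its derivatives vanish at such points.

For $l\ge2r$ the coefficient $b_l$ has degree $N-l\le\al$ in the eigenvalues. By (\ref{decay}) the average of $\cosh(\eps|b_l|)$ under $\PP$ is finite for small $\eps$. It has the same value under $\QQ$, being a series of moments with positive terms. Consequently $\hat\sigma$ is real analytic in the $\xi_l$ with $l\ge2r$ when the other variables are fixed. It therefore vanishes identically in these variables whenever the others have the form $\xi_l=\sum_j\lambda_jx_j^l$. The polynomial map $(\lambda,x)\mapsto(\xi_0,\ldots,\xi_{2r-1})$ of $\C^{2r}$ has the confluent Vandermonde determinant $\pm\Delta_r(x)^4\prod_j\lambda_j$ as its Jacobian. It is thus dominant, and its image is dense. (If $N<2r$ we project onto the first $N$ coordinates.) By continuity $\hat\sigma=0$, that is, $\QQ=\PP$.

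\emph{The case $N>2r+\al$.} We use Lemma 2 with $m=N$ and $\gamma=\al$. By (b), (\ref{coef}) and (\ref{decay}), the measure $\QQ=\PP+\eps(\omega-g\,dp)$ is positive for small $\eps>0$. By (c) it satisfies $\QQ\sim_r\PP$, and in particular it has mass one. By (a) we have $R^{\QQ}_{r+1}(\Gamma)>0$, whereas $R_{r+1}^{\PP}(\Gamma)=0$. Up to a fixed factor, $R_{r+1}$ is a marginal of $R_k$ for each $k>r$. So all these functions differ as well.\fin

\section{Applications}\label{appl}

The restriction to bounded $h$ is easily removed. Suppose that $hF$ is $\PP$-integrable for every polynomial $F$, and let $\QQ\sim_r\PP$. By monotone convergence $|h|(1+|F|^2)$ has the same finite average in both ensembles. Dominated convergence then gives $\langle hF\rangle_{\QQ}=\langle hF\rangle_{\PP}$. This covers the powers $\prod_{j\le r}|p(x_j)|^{\gamma_j}$ with real $\gamma_j\ge0$. For a locally bounded weight it also covers all ratios
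\begin{equation}
\left\langle\frac{\prod_{i=1}^K\det[v_i-J]\ \prod_{j=1}^L\det[\bar u_j-J^\dagger]}
{\prod_{i=1}^{r'}\det[x_i-J]\ \prod_{j=r'+1}^{r}\det[\bar x_j-J^\dagger]}\right\rangle
\label{ratio}
\end{equation}
with distinct $x_1,\ldots,x_r$, inside or outside the spectrum, since simple poles are integrable in the plane. On the other hand, (\ref{resolv}) is a linear combination of ratios with $k$ denominators. We obtain the following.

\stm{Corollary 1}
Assume (\ref{decay}) and $N>2k-2+\al$. The ratios (\ref{ratio}) with at most $k$ denominators determine the $k$-point function. Those with at most $k-1$ denominators do not, even if they are known exactly for all $K$, $L$ and all arguments.

\bigskip
Gap probabilities are harder still to determine. They require as many sources as the entire ensemble.

\stm{Corollary 2}
Assume (\ref{decay}), and let $D$ be an open disc or the exterior of a closed disc, of positive radius. The probability that $D$ contains no eigenvalue is determined by $r$ sources if and only if $N\le2r+\al$.

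\stm{Proof}
Sufficiency is part of Theorem 1. Let $N>2r+\al$, and keep the notation of Lemma 2 with $m=N$ and $\gamma=\al$. Let $\mathcal O(b',b'')$ be the indicator of the gap event, and suppose that its average is determined.

Let $\phi(b')$ satisfy $|\phi|\le Ce^{-|b'|^\delta}$ and $\hat\phi=0$ near $\Sigma$. Let $\chi(b'')$ be real, continuous and compactly supported. By Lemma 1 and (\ref{roots}), adding a small multiple of $\chi\re\phi\,dp$ or $\chi\im\phi\,dp$ to $\PP$ gives an ensemble $\QQ\sim_r\PP$. Hence
\begin{equation}
\int\mathcal O(b',b'')\,\phi(b')\,db'=0
\label{orth}
\end{equation}
for almost every $b''$. The left side is continuous in $b''$, since for each $b''$ only a null set of $b'$ produces a root on $\partial D$. So (\ref{orth}) holds for every $b''$.

Take a smooth cutoff $\rho(b')$, and let $\xi_0$ range over a closed cone that meets $\Sigma$ only at $0$. Define $g$ by (\ref{gdef}), with $\rho(t)e^{-i\xi_0\cdot t}dt$ in place of $\omega_{b''}$. On $\Sigma_2$ we have $1+|\xi+\xi_0|\ge c(1+|\xi|+|\xi_0|)$. Integration by parts thus gives $|g|\le C_M(1+|\xi_0|)^{-M}e^{-|b'|^\delta}$ for all $M$. By (\ref{ghat}) we may insert $\phi=\rho\, e^{-i\xi_0\cdot b'}-g$ into (\ref{orth}). It follows that $\widehat{\rho\mathcal O}(\xi_0)$ decays faster than any power. In other words, the wave front set of $\mathcal O(\,\cdot\,,b'')$ contains only directions in $\Sigma$.

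Now choose a polynomial with simple roots, $r+1$ of them on $\partial D$ and the others outside $\overline D$. Let $t_1,\ldots,t_{r+1}$ be the signed distances of the former roots from $\partial D$, positive outside $D$. As in (\ref{normal}), the differential of $t_j$ in $b'$ is $(\lambda_jz_j^l)_l$ with $\lambda_j\ne0$. These vectors are independent, so the $t_j$ are part of a local coordinate system. In it $\mathcal O$ is the indicator of $\{t_j\ge0\mbox{ for all }j\}$. After multiplication by a product of bump functions with arbitrarily small support, its Fourier transform at $T(dt_1+\cdots+dt_{r+1})$ is of exact order $T^{-r-1}$. The wave front set does not depend on the coordinates \cite[Theorem 8.2.4]{Ho}, so it contains $dt_1+\cdots+dt_{r+1}$. By (\ref{hankel}) this direction is not in $\Sigma$, a contradiction.\fin

\section{Explicit results for finite-$N$}\label{expl}

After a rescaling of $z$, the Gaussian weights of \cite{AV} are
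\begin{equation}
w(z)=\exp\bigl[-|z|^2+\tau\re z^2\bigr],\qquad0\le\tau<1 ,
\label{ell}
\end{equation}
with the Ginibre ensemble at $\tau=0$. Here $\al=2$, and Theorem 1 gives the count (\ref{count}). One source determines the whole ensemble for $N\le4$, but for $N\geq5$ it misses the two-point function. Two sources determine everything for $N\le6$ and miss the three-point function for $N\ge7$. The distribution of the spectral radius requires $\lceil N/2\rceil-1$ sources.

The ensembles of Theorem 1 are singular, but the lower bound remains true among ensembles with a bounded density relative to $\PP$. Assume (\ref{decay}) and $N>2r+\al$, and put $k=r+1$. Let $p_*$ have simple roots which include the $k$-th roots of unity. Set $\Phi(p)=\chi(b'')\,\psi(b'-b'_*)$, where $\psi$ is as in Lemma 2 with $m=N$, $\gamma=\al$, and $\chi\ge0$ is continuous and compactly supported with $\chi(b''_*)>0$. We multiply the matrix weight by
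\begin{equation}
1+\eps\,\frac{\Phi(p)}{W(p)}\,\cos\Bigl(2\re\sum_{j=1}^k\det\bigl[e^{2\pi ij/k}-J\bigr]\Bigr).
\label{cosine}
\end{equation}
By (\ref{roots}) this factor lies between $\frac12$ and $\frac32$ for small $\eps>0$.

The Fourier transform in $b'$ of $\Phi\cos(\cdots)$ is supported in the closed unit balls around $\pm2\eta$, where $\eta_l=\sum_je^{2\pi ijl/k}$. The matrix $H(2\eta)$ is $2k$ times a permutation matrix, while $\|H(\xi)\|\le\sqrt k$ for $|\xi|\le1$. The two balls therefore miss $\Sigma$. By Lemma 1 the factor (\ref{cosine}) changes no average with $k-1$ sources. It changes the $k$-point function by
\begin{equation}
\frac{\eps\,N!}{(N-k)!\,\cZ_N}\int|\Delta_N(z)|^2\,\Phi(p)\cos(\cdots)\prod_{i>k}d^2z_i .
\end{equation}
This is a continuous function of $z_1,\ldots,z_k$. It is strictly positive at $z_j=e^{2\pi ij/k}$, where the cosine equals one.

\section{The microscopic large-$N$ limit}\label{large}

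So far $\eps$ was allowed to depend on $N$, and the difference between the two ensembles could disappear as $N\to\infty$. We now give a construction that is uniform in $N$ and acts throughout a macroscopic region.

\subsection{A lower bound uniform in $N$}

Let $\PP_N$ be the ensemble (\ref{model}) for a weight $w_N>0$ with all moments finite. We think of $z$ as measured in microscopic units. Let $A_N$ be a finite non-empty subset of $\mathbb Z+i\mathbb Z$. Fix $k\ge1$, $\al\ge1$ and an integer $m>2k-2+\al$. We make two assumptions.
\begin{itemize}
\item[(H1)] There is a constant $\Lambda$ such that for each $N$ and $a\in A_N$, with suitable $c_a\in\mathbb R$ and $t_a\in\C$,
\[
|\log w_N(a+\zeta)-c_a-\re(t_a\zeta)|\le\Lambda(1+|\zeta|^\al),\qquad\zeta\in\C .
\]
\item[(H2)] For each compact set $\mathcal K$ of $m$-tuples of distinct points in the unit disc,
\[
\liminf_{N\to\infty}\ \inf_{a\in A_N,\ \zeta\in\mathcal K}R_m^{\PP_N}(a+\zeta_1,\ldots,a+\zeta_m)>0 .
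\]
\end{itemize}
Below, $a+\Gamma_0$ denotes the set $\Gamma_0$ with all coordinates shifted by $a$.

\stm{Theorem 2}
Assume (H1) and (H2), and let $\Gamma\subset\C^k$ be admissible. There are a constant $c>0$, a compact set $\Gamma_0\subset\Gamma$ and, for all large $N$, ensembles $\QQ_N\sim_{k-1}\PP_N$ with the following properties.
\begin{itemize}
\item[(i)] For every $a\in A_N$, with probability at least $c$ some $k$-tuple of eigenvalues lies in $a+\Gamma_0$.
\item[(ii)] With probability at least $1-1/(c|A_N|)$ there are at least $c|A_N|$ disjoint $k$-tuples of eigenvalues, each lying in one of the sets $a+\Gamma_0$.
\end{itemize}

\bigskip
The relation $\QQ_N\sim_{k-1}\PP_N$ is exact at each $N$. In particular the ratios (\ref{ratio}) with $r<k$ agree, and so do $R_1,\ldots,R_{k-1}$; the first case in the proof of Theorem 1 did not use (\ref{decay}). By eq.~(\ref{R1}) below and Hadamard's inequality, the densities $R_k^{\PP_N}(a+\,\cdot\,)$ are locally bounded, uniformly in $N$ and $a$. Since $\Gamma_0$ is a null set, (i) provides a fixed continuous test function of compact support on which the two $k$-point functions differ by at least $c/2$. Thus they cannot have the same microscopic limit.

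\stm{Proof}
Put $r=k-1$ and drop the index $N$. All constants are independent of $N$ and $a$. There are four steps.

\emph{Step 1: marking the eigenvalues.} Choose $\al<\gamma<m-2r$ and let $\theta_a(z)=\theta\, e^{-|z-a|^\gamma}$. We take the constant $0<\theta\le\frac14$ so small that the sum of the $\theta_a$ over the whole lattice is at most $\frac12$. Put $\theta_*=1-\sum_{a\in A}\theta_a$. Given the spectrum, we give each eigenvalue $z$ independently the mark $a\in A\cup\{*\}$ with probability $\theta_a(z)$. Let $n_a$ be the number of eigenvalues with mark $a$. Write them as $a+\zeta_i$, with no shift for the mark $*$, and let $q_a$ be the monic polynomial with roots $\zeta_i$.

We split the Vandermonde determinant according to the marks and change variables within each group, as in (\ref{coef}). On the component with given $(n_a)$, the marked law is
\begin{equation}
\frac{N!}{\cZ_N}\ \mathcal R\ \prod_{a\in A\cup\{*\}}W_a(q_a)\,dq_a .
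\label{marked}
\end{equation}
Here $W_a$ is the product of $w\theta_a$ over the eigenvalues with mark $a$. The factor $\mathcal R$ is the product of $|z-z'|^2$ over all pairs with different marks. Being a product of squared moduli of resultants, $\mathcal R$ is a non-negative \emph{polynomial} in the coefficients of the $q_a$ and their conjugates.

\emph{Step 2: replacing the groups.} Take $\omega$ and $g$ from Lemma 2. For $a\in A$ and $q$ of degree $m$ put
\begin{equation}
u_a(q)=\exp\Bigl[mc_a+\re\Bigl(t_a\sum_{i=1}^m\zeta_i\Bigr)\Bigr].
\end{equation}
This depends only on $b_{m-1}$, which is one of the $b''$ because $m>2r+1$. By (H1) we have $W_a\ge C^{-1}u_a\exp[-C\sum_i|\zeta_i|^\gamma]$. Lemma 2(b) therefore gives an $\eps>0$, independent of $N$ and $a$, with $\eps u_a|g|\le W_a$. Then
\begin{equation}
\nu_a=(W_a-\eps u_ag)\,dq+\eps u_a\,\omega
\end{equation}
is a positive measure with all moments finite, and $\nu_a\sim_rW_a\,dq$ by Lemma 2(c).

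In (\ref{marked}) we replace $W_a\,dq_a$ by $\nu_a$ for every $a\in A$ with $n_a=m$. Let $\QQ$ be the resulting law of $p$. If all groups except $q_a$ are fixed, then $p(x)=q_a(x-a)\tilde p(x)$ with a fixed polynomial $\tilde p$. The product of $\mathcal R$ with an observable in $\cA_r$ is then an observable of $q_a$ with $r$ sources. Making the replacements one at a time and using Fubini's theorem, we obtain $\QQ\sim_r\PP$. In particular $\QQ$ has mass one.

\emph{Step 3: one site.} Let $I_a$ be the event that $n_a=m$ and $q_a\in{\rm supp}\,\omega$. On $I_a$, some $k$ eigenvalues with mark $a$ form a point of $a+\Gamma_0$. The tuples belonging to different $a$ are disjoint. Only the singular part of $\nu_a$ contributes to $I_a$.

We use the Theorem of \cite{AV} for $K=L=n$. For any weight, let $P_j$ be the orthonormal polynomials, $h_j$ the squared norms of the monic ones, and $\kappa_N(v,\bar u)=\sum_{j<N}P_j(v)\overline{P_j(u)}$. Then $\cZ_N=N!\prod_{j<N}h_j$, and for distinct $v_i$
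\begin{equation}
\Bigl\langle\prod_{i=1}^n|\det[v_i-J]|^2\Bigr\rangle_{N-n}=\frac{\prod_{j=N-n}^{N-1}h_j}{|\Delta_n(v)|^2}\ \det_{1\le i,j\le n}[\kappa_N(v_i,\bar v_j)] .
\label{AVf}
\end{equation}
For our weight $w$, let $e(z)$ be the column vector $(P_j(z))_{j<N}$, and put $G_a=\int ee^*\,\theta_aw\,d^2z$. These matrices satisfy $0\le G_a\le\frac14$ and $\sum_{a\in A}G_a\le\frac12$. For $B\subset A$ write $\theta_B$ and $G_B$ for the sums over $B$. The weight $(1-\theta_B)w$ has the partition function $\cZ_N\det(1-G_B)$ and the kernel $e(u)^*(1-G_B)^{-1}e(v)$.

Let $B$ have one or two elements. In the probability of $\bigcap_{a\in B}I_a$ we may undo the replacements outside $B$, since the integrand is polynomial in those groups. Summing over their marks leaves $N-m|B|$ eigenvalues with weight $(1-\theta_B)w$. Their interaction with the groups in $B$ is the product of characteristic polynomials in (\ref{AVf}). Hence
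\begin{equation}
\QQ\Bigl(\bigcap_{a\in B}I_a\Bigr)=\det(1-G_B)\int\det\bigl[E_B^*(1-G_B)^{-1}E_B\bigr]\prod_{a\in B}\omega_a(dq_a),\qquad
\omega_a=\frac{\eps u_a\,\omega}{|\Delta_m(\zeta)|^2}.
\label{jan}
\end{equation}
The columns of $E_B$ are the vectors $e(z)$ at the $m|B|$ eigenvalues with marks in $B$. The integrand has the familiar form of a Janossy density \cite{BoS}.

We bound the two determinants for $B=\{a\}$. The density $R_1^{\PP}(z)$ is the maximum of $w(z)|P(z)|^2$ over polynomials $P$ of degree less than $N$ and norm one. Apply the submean inequality to $|P(a+\zeta)e^{t_a\zeta/2}|^2$ on a disc of radius one and use (H1). This gives
\begin{equation}
R_1^{\PP}(a+\zeta)\le Ce^{C|\zeta|^\al}.
\label{R1}
\end{equation}
Since $\gamma>\al$, we get $\tr G_a=\int\theta_aR_1^{\PP}\le C$, and so $\det(1-G_a)\ge e^{-2\tr G_a}\ge e^{-2C}$. On the support of $\omega$, (H1) and (H2) give for large $N$
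\begin{equation}
\det\bigl[E_a^*(1-G_a)^{-1}E_a\bigr]\ge\det[E_a^*E_a]=\frac{R_m^{\PP}(a+\zeta_1,\ldots,a+\zeta_m)}{\prod_iw(a+\zeta_i)}\ge\frac{c}{u_a}.
\label{low}
\end{equation}
Thus $\beta_a=\QQ(I_a)$ is bounded below by a positive constant. This proves (i).

\emph{Step 4: two sites.} Fix $a$. For $a'\ne a$ put
\[
S_a=(1-G_a)^{-1},\qquad S_{aa'}=(1-G_a-G_{a'})^{-1},\qquad X_{a'}=S_a^{1/2}G_{a'}S_a^{1/2}.
\]
Let $\beta_{a|a'}$ be the right side of (\ref{jan}) for $B=\{a\}$, with $S_a$ replaced by $S_{aa'}$ under the integral. Because $S_a\ge1$,
\[
\det(1-G_a-G_{a'})=\det(1-G_a)\det\bigl(1-G_{a'}^{1/2}S_aG_{a'}^{1/2}\bigr)\le\det(1-G_a)\det(1-G_{a'}).
\]
By Fischer's inequality, the determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks. Eq.~(\ref{jan}) therefore implies
\begin{equation}
\QQ(I_a\cap I_{a'})\le\beta_{a|a'}\,\beta_{a'|a}.
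\label{pair}
\end{equation}
As $S_a\le\frac43$, we have $X_{a'}\le\frac13$ and $\sum_{a'}X_{a'}\le\frac23$. It follows that
\[
0\le S_{aa'}-S_a=S_a^{1/2}X_{a'}(1-X_{a'})^{-1}S_a^{1/2},\qquad\sum_{a'\neq a}(S_{aa'}-S_a)\le S_a .
\]
The matrix $M=E_a^*S_aE_a$ is invertible by (\ref{low}). The matrices $Y_{a'}=M^{-1/2}E_a^*(S_{aa'}-S_a)E_aM^{-1/2}$ are non-negative, and their traces sum to at most $m$. Hence
\[
\sum_{a'}\bigl(\det(1+Y_{a'})-1\bigr)\le\sum_{a'}\bigl(e^{\tr Y_{a'}}-1\bigr)\le e^m-1 .
\]
After integration this gives $\beta_a\le\beta_{a|a'}\le e^m$ and $\sum_{a'}(\beta_{a|a'}-\beta_a)\le e^m$. Together with (\ref{pair}) we find
\begin{equation}
\sum_{a\ne a'}\bigl(\QQ(I_a\cap I_{a'})-\beta_a\beta_{a'}\bigr)
\le\sum_{a\ne a'}\bigl((\beta_{a|a'}-\beta_a)\beta_{a'|a}+\beta_a(\beta_{a'|a}-\beta_{a'})\bigr)\le2e^{2m}|A| .
\end{equation}
The number of events $I_a$ that occur thus has variance $O(|A|)$. By Step 3 its mean is at least a constant times $|A|$. Chebyshev's inequality proves (ii), after decreasing $c$.\fin

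\subsection{Strong and weak non-hermiticity}

It remains to check the assumptions in the standard models. The first case below includes the Ginibre ensemble, every fixed $\tau<1$, and the weak non-hermiticity limit \cite{FKS}, in which $N(1-\tau^2)$ tends to a positive constant.

\stm{Corollary 3}
For every fixed $k$, Theorem 2 applies with $|A_N|\ge cN$ in each of the following cases.
\begin{itemize}
\item[(a)] The weight is (\ref{ell}) with $\tau=\tau_N$, and $s_N^2=N(1-\tau_N^2)$ is bounded away from zero. The set $A_N$ consists of the lattice points with $|a-\tau_N\bar a|\le s_N/2$.
\item[(b)] The weight is $\exp[-NV(z/\sqrt N)]$, where $V$ is a real polynomial in $z,\bar z$ growing at least like a positive multiple of $|z|^2$. The set $A_N$ consists of the lattice points in $\sqrt N\,D$. Here $D$ is a closed disc in the interior of the support of the equilibrium measure, on which $\partial\bar\partial V>0$.
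\end{itemize}

\stm{Proof}
(a) Assumption (H1) holds with $\al=\Lambda=2$. The semi-axes of the ellipse defining $A_N$ have product $N/4$. Counting the lattice points in the largest inscribed rectangle gives $|A_N|\ge N/8$.

To prove (H2) we use the Fock space with weight $e^{-|z|^2}$. Multiplication by $e^{\tau z^2/2}$ maps the polynomials isometrically into it. The operator $T=\partial_z-\tau z$ annihilates $e^{\tau z^2/2}$ and satisfies $[T,T^*]=1-\tau^2$. So $T^*T$ is a harmonic oscillator, and the polynomials of degree less than $N$ are mapped onto its spectral subspace $\{T^*T<s_N^2\}$. The unitary magnetic translation by $a$ changes $T$ into $T+v$, where $v=\bar a-\tau a$ and $|v|\le s_N/2$. Put
\begin{equation}
\mathcal H_N=(T+v)^*(T+v),\qquad\Pi_N={\bf 1}\{\mathcal H_N<s_N^2\}.
\end{equation}
Then $\pi^mR_m^{\PP_N}(a+\zeta_1,\ldots,a+\zeta_m)$ is the Gram determinant of the vectors $\Pi_N\varphi_{\zeta_i}$, where $\varphi_\zeta$ is the normalized coherent state at $\zeta$.

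We pass to the Schr\"odinger representation on $L^2(\mathbb R)$ in which $\partial_z-z$ is multiplication by $i\sqrt2\,t$. Coherent states at distinct points become multiples of $e^{-t^2/2+\lambda t}$ with distinct $\lambda$. They are linearly independent on every interval. Suppose (H2) fails along some sequence. We may assume that the $\zeta_i$ converge to distinct points and that $s_N\to s\in(0,\infty]$.

If $s=\infty$, then for each Schwartz function $\varphi$
\[
\|(1-\Pi_N)\varphi\|\le\frac4{3s_N^2}\,\bigl\|(\mathcal H_N-|v|^2)\varphi\bigr\|=O(1/s_N).
\]
Thus $\Pi_N\to1$ strongly, and the Gram determinant has a positive limit.

If $s<\infty$, then $\tau_N\to1$, and we may assume that $v$ converges. On Schwartz space, which is a common core, $\mathcal H_N$ converges to multiplication by $|v+i\sqrt2\,t|^2$. This implies strong resolvent convergence. Since the limit has no eigenvalues, the spectral projections of intervals converge strongly \cite[Theorems VIII.24, VIII.25]{RS}. For large $N$ we have $\Pi_N\ge{\bf 1}\{\mathcal H_N<s^2/2\}$. The right side converges to multiplication by the indicator of an open interval containing $0$. The Gram determinant again stays away from zero. Both cases contradict the failure of (H2).

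(b) Taylor's formula gives (H1) with $\al=\deg V$. By the bulk asymptotics of the kernel \cite{AHM},
\[
R_m^{\PP_N}(\sqrt Nz_0+\zeta_1,\ldots,\sqrt Nz_0+\zeta_m)\ \to\ \det_{i,j}\Bigl[\frac\varrho\pi\,e^{\varrho(\zeta_i\bar\zeta_j-|\zeta_i|^2/2-|\zeta_j|^2/2)}\Bigr],\qquad\varrho=\partial\bar\partial V(z_0),
\]
uniformly for $z_0\in D$ and bounded $\zeta_i$. The limit is a Gram determinant of coherent states and is positive for distinct points. This gives (H2).\fin

For $k=2$ and the hypersurface (\ref{inertia}) we obtain the example announced in the Introduction. With probability $1-O(1/N)$ there are at least $cN$ disjoint pairs of eigenvalues with $|z_i-z_j|=1$. Because this relation is invariant under translations and rotations, the resulting delta function in the two-point function is not removed by averaging over the spectrum. Nevertheless the density, the law of $\det[x-J]$ at each point $x$, and every ratio with one denominator are exactly those of the original model.

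\section{Conclusions}\label{concl}

We have determined how much spectral information the products of characteristic polynomials of \cite{AV} carry when they are supplemented by $r$ sources. For weights obeying (\ref{decay}) there are two regimes. If $N\le2r+\al$, the averages fix the ensemble. If $N>2r+\al$, they fix the first $r$ correlation functions, but neither the next one nor the gap probability of any disc. The usual generating function with $k$ inverse determinants is thus optimal for $N>2k-2+\al$. In the models of Corollary 3 it remains optimal in the microscopic bulk limit. This includes every positive value of the weak non-hermiticity parameter, although hermitian Gaussian matrices need no inverse determinant at all.

Two questions are left open. For $N\le2k-2+\al$ our uniqueness proof uses general functions of the sources, and we have not found the smallest number of denominators that suffices for the ratios (\ref{ratio}) alone. Also, the fraction $c$ in Theorem 2 is small and decreases with $k$ in our construction. We do not know its optimal value.

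\begin{thebibliography}{99}
\bibitem{AV} G. Akemann and G. Vernizzi, \emph{Characteristic polynomials of complex random matrix models}, Nucl. Phys. B660 (2003) 532, hep-th/0212051.
\bibitem{AP} G. Akemann and A. Pottier, \emph{Ratios of characteristic polynomials in complex matrix models}, math-ph/0404068.
\bibitem{Be} M.C. Berg\`ere, hep-th/0404126.
\bibitem{FS} Y.V. Fyodorov and E. Strahov, J. Phys. A36 (2003) 3203.
\bibitem{BS} A. Borodin and E. Strahov, Comm. Pure Appl. Math. 59 (2006) 161.
\bibitem{WW} C. Webb and M.D. Wong, Proc. London Math. Soc. 118 (2019) 1017.
\bibitem{DS} A. Dea\~no and N. Simm, \emph{Characteristic polynomials of complex random matrices and Painlev\'e transcendents}, arXiv:1909.06334.
\bibitem{BDHK} P. Bourgade, G. Dubach, L. Hartung and A. Keles, \emph{Fisher--Hartwig asymptotics for non-Hermitian normal matrices}, preprint.
\bibitem{LW} S. Lahiry and T. Wolfs, \emph{Joint moments of characteristic polynomials of random normal matrices with varying exponents}, arXiv:2612.38077.
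\bibitem{VZ} J.J.M. Verbaarschot and M.R. Zirnbauer, J. Phys. A18 (1985) 1093.
\bibitem{Ka} E. Kanzieper, \emph{Replica approach in random matrix theory}, arXiv:0909.3198.
\bibitem{SV} K. Splittorff and J.J.M. Verbaarschot, Nucl. Phys. B683 (2004) 467.
\bibitem{Berg} C. Berg, \emph{The cube of a normal distribution is indeterminate}, Ann. Probab. 16 (1988) 910.
\bibitem{RV} B. Rodgers and H. Vallabhaneni, \emph{Autocorrelations of characteristic polynomials for the Alternative Circular Unitary Ensemble}, Glasgow Math. J. 66 (2024).
\bibitem{BMR} C. B\'elisle, J.-C. Mass\'e and T. Ransford, Ann. Probab. 25 (1997) 767.
\bibitem{CFR} J.A. Cuesta-Albertos, R. Fraiman and T. Ransford, J. Theoret. Probab. 20 (2007) 201.
\bibitem{Qu} E.T. Quinto, SIAM J. Math. Anal. 24 (1993) 1215.
\bibitem{In} A.E. Ingham, J. London Math. Soc. 9 (1934) 29.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
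\bibitem{BoS} A. Borodin and A. Soshnikov, J. Stat. Phys. 113 (2003) 595.
\bibitem{FKS} Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. 79 (1997) 557.
\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics I}, Academic Press, 1980.
\bibitem{AHM} Y. Ameur, H. Hedenmalm and N. Makarov, \emph{Berezin transform in polynomial Bergman spaces}, Comm. Pure Appl. Math. 63 (2010) 1533.
\end{thebibliography}

\end{document}
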